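# Second-Order Guarantees for Distributionally Robust Post-hoc Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-trained classifier can be protected against shifts in the class prior by rescaling its predictions with weights fitted on $n$ validation examples. Wei et al. (2023) bound the resulting excess robust risk by a term of order $n^{-1/2}$ plus the $L_1$ error of the pre-trained model. We give a one-pass variant of their procedure that improves both terms. For their class of losses, the $L_1$ error is replaced by the squared Hellinger error. The sample term is determined by the *robustness curve*, the optimal robust risk as a function of the radius of the shift. For the KL divergence it is $O(1/n)$ at every radius where the robust optimum is strictly below the worst-class optimum. This needs no margin condition and no knowledge of the curve, and it also holds for the 0-1 loss. For that loss and the KL divergence, we prove a matching lower bound for every shape of curve.

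## 1 Introduction

The class proportions that a model meets in deployment often differ from those it was trained on. A standard safeguard is to minimize the worst risk over all priors within divergence $\delta$ of a target prior. Wei et al. (2023) showed that this can be done without retraining. Their method, DROPS, multiplies the outputs of a pre-trained model $\hat\eta$ by class weights learned on a validation set. Their main theorem bounds its excess robust risk, with probability $1-\alpha$, by

$$
O\left(\sqrt{\frac{\log(m|\mathcal F|/\alpha)}{n}}+\mathbb E\|\hat\eta(X)-\eta(X)\|_1\right). \tag{1}
$$

Here $m$ is the number of classes, $\eta$ is the true class-probability function, and $|\mathcal F|$ measures the complexity of the rescaled models.

Both terms in (1) are of first order, and the rate is the same at every radius. Yet the problem changes with the radius. For a large radius the learner has to equalize class losses, and errors in estimating them are paid in full. For a smaller radius the adversary already spends its whole budget on the classes that are intrinsically hard. It can exploit estimation errors only by diverting part of that budget.

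We turn this trade-off into a rate. Let $v(\delta)$ be the optimal robust risk at radius $\delta$. With $k$ validation examples per class, the sample term of our procedure is, up to a universal constant, at most

$$
\max_{0\le s\le\delta}\Big\{\sqrt{s/k}-\big[v(\delta)-v(\delta-s)\big]\Big\}.
$$

This is of order $1/k$ below a critical radius and $k^{-1/2}$ above it. At the critical radius it is $k^{-2/3}$ if the curve flattens quadratically. We prove lower bounds that match this expression, so each of these rates is necessary.

For the losses of Wei et al. and the KL divergence, our bound below the critical radius is

$$
O\left(\frac{\log(m/\alpha)}{n}+\mathbb E\big\|\sqrt{\hat\eta(X)}-\sqrt{\eta(X)}\big\|_2^2\right),
$$

with a constant that depends on the slope of $v$ at $\delta$. In every setting covered by (1), our bound is at least as good in order. It also covers the KL divergence and the 0-1 loss, which Wei et al. use in their experiments but which fall outside the hypotheses of (1).

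## 2 Background

**Class-Level Prior Shifts.** Let $(X,Y)$ take values in $\mathcal X\times[m]$, with $m\ge2$. Write $\pi_i=\mathbb P(Y=i)>0$ and $\eta_i(x)=\mathbb P(Y=i\mid X=x)$. Let $\Delta_m$ be the probability simplex and $u$ its uniform point. A scorer is a measurable map $f:\mathcal X\to\Delta_m$. Its loss vector $\ell(f)$ has entries $\ell_i(f)=\mathbb E[\ell(i,f(X))\mid Y=i]$.

**Losses.** The loss $\ell:[m]\times\Delta_m\to[0,1]$ is convex in its second argument. Other bounded ranges are handled by rescaling. We assume a measurable Bayes action $a(p)\in\arg\min_{p'}\sum_ip_i\,\ell(i,p')$. Two cases matter.

- For a *proper* loss, $a(p)=p$. An example is the Brier loss $\frac12\|e_y-p\|_2^2$.
- The *0-1 loss* of a classifier that draws its label from $p$ is $\ell(y,p)=1-p_y$. Here $a(p)$ is a vertex at a largest coordinate of $p$.

We extend $a$ to nonnegative vectors by normalizing them, with $a(0)=a(u)$.

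**Divergences.** Fix a target prior $r$, and let $D(g)\in[0,\infty]$ be the divergence of $g\in\Delta_m$ from $r$. We assume that $D$ is lower semicontinuous, that $D(r)=0$, and that $D$ is 1-strongly convex with respect to $\|\cdot\|_1$. The KL and $\chi^2$ divergences qualify. Any other positive modulus of strong convexity is handled by rescaling $D$ and $\delta$. The robust risk is

$$
\mathrm{DRL}(f;\delta)=\max_{g\in\mathbb G(\delta)}\langle g,\ell(f)\rangle,\qquad \mathbb G(\delta)=\{g\in\Delta_m:D(g)\le\delta\}.
$$

Every closed convex set $G\subseteq\Delta_m$ containing $u$ fits this framework. Take $D=\mathrm{KL}(\cdot\|u)$ on $G$ and $D=\infty$ elsewhere, so that $\mathbb G(\log m)=G$.

**The Existing Guarantee.** Bound (1) is Theorem 3 of Wei et al. (2023). It assumes a bounded, convex, Lipschitz proper loss, and a bounded, convex, Lipschitz divergence from $u$. It also assumes $\max_i1/\pi_i\le Z$ and $n\ge8Z\log(2m/\alpha)$. Its hidden constant depends on $Z$ and on the other constants in these assumptions.

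## 3 The Robustness Curve under Prior Shifts

Define the robustness curve and the Bayes risk under a prior $g$ by

$$
v(s)=\inf_f\mathrm{DRL}(f;s),\qquad H(g)=\inf_f\langle g,\ell(f)\rangle .
$$

Fix $\delta>0$. The excess risk of a scorer is $\mathcal E(f)=\mathrm{DRL}(f;\delta)-v(\delta)$. Our bounds are stated through the modulus

$$
\omega(\varepsilon)=\max_{0\le s\le\delta}\big\{\varepsilon\sqrt s-\Gamma(s)\big\},\qquad \Gamma(s)=v(\delta)-v(\delta-s). \tag{2}
$$

The *critical radius* is $\delta_c=\inf\{s:v(s)=\sup v\}$. For the KL divergence from $u$, the condition $\delta<\delta_c$ says that the optimal robust risk is strictly below the optimal worst-class risk.

**Proposition 1.** *We have $v(s)=\max_{g\in\mathbb G(s)}H(g)$, and $v$ is nondecreasing, concave and continuous. For $\varepsilon>0$:*

1. *$0<\omega(\varepsilon)\le\varepsilon\sqrt\delta$, and $\omega(b\varepsilon)\le b^2\omega(\varepsilon)$ for $b\ge1$.*
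2. *If $\delta<\delta_c$, the left derivative $\lambda_\delta$ of $v$ at $\delta$ is positive, and $\omega(\varepsilon)\le\varepsilon^2/(4\lambda_\delta)$.*
3. *If $\delta>\delta_c$, then $\omega(\varepsilon)\ge\varepsilon\sqrt{\delta-\delta_c}$.*
4. *If $\Gamma(s)\asymp s^\beta$ as $s\to0$, with $\beta\ge1$, then $\omega(\varepsilon)\asymp\varepsilon^{2\beta/(2\beta-1)}$ as $\varepsilon\to0$.*

See Appendix A.1 for the proof.

As an example, take the 0-1 loss, the KL divergence from $u$, and two classes with densities $1$ and $2x$ on $[0,1]$. For $p=g_2\ge1/3$ we have $H(g)=1-p-(1-p)^2/(4p)$. This has a nondegenerate maximum at $p=1/\sqrt5$, where the divergence has nonzero derivative. Hence $\omega(k^{-1/2})$ is of order $k^{-1}$, $k^{-2/3}$ or $k^{-1/2}$ when $\delta$ is below, at or above $\delta_c$, respectively.

## 4 Second-Order Post-hoc Classifiers under Class Prior Shifts

### 4.1 Plug-in Scorer

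Fix a pre-trained model $\hat\eta$ and a positive estimate $\hat\pi$ of the prior. As in DROPS, the scorer attached to a prior $g$ rescales the model:

$$
f_g(x)=a\Big(\big(g_i\hat\eta_i(x)/\hat\pi_i\big)_{i\in[m]}\Big).
$$

The model enters our analysis only through

$$
\rho=\sup_{g\in\mathbb G(\delta)}\big\{\langle g,\ell(f_g)\rangle-H(g)\big\}.
$$

**Lemma 1.** *For every loss of Section 2, $\rho\le\max_i\mathbb E\,|\eta_i(X)/\pi_i-\hat\eta_i(X)/\hat\pi_i|$. If $\ell$ is proper and $L$-Lipschitz in its second argument with respect to $\|\cdot\|_1$, then*

$$
\rho\le4L\max_i\mathbb E\Big(\sqrt{\eta_i(X)/\pi_i}-\sqrt{\hat\eta_i(X)/\hat\pi_i}\Big)^2 .
$$

See Appendix A.2 for the proof.

### 4.2 Post-hoc Procedure

Suppose we have independent examples $x_{t,i}$ from class $i$, for $t\in[k]$ and $i\in[m]$. For $\theta\in\mathbb R^m$, let $g(\theta)$ maximize $\langle\theta,g\rangle-D(g)$ over $\Delta_m$. For the KL divergence, $g_i(\theta)\propto r_ie^{\theta_i}$.

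Choose $c\ge3$, set $S_0=0\in\mathbb R^m$ and $A_0=0$, and repeat the following for $t=1,\dots,k$.

**Step 1: choosing the multiplier.** Find $\lambda_t>0$ such that

$$
\theta_t=\frac{S_{t-1}}{A_{t-1}+t\lambda_t}\quad\text{and}\quad g_t=g(\theta_t)\qquad\text{satisfy}\qquad t\lambda_t^2\big(\delta-D(g_t)\big)=c^2. \tag{3}
$$

This scalar equation has a unique root, which bisection locates (Lemma 5).

**Step 2: evaluating the rescaled model.** Form $z_t\in[0,1]^m$ with entries $z_{t,i}=\ell(i,f_{g_t}(x_{t,i}))$.

**Step 3: updating the state.** Set $A_t=A_{t-1}+t\lambda_t/2$ and $S_t=A_t\theta_t+tz_t$.

The output is $\bar f=\sum_tw_tf_{g_t}$, where $w_t=2t/(k(k+1))$.

For the KL divergence this is an exponentiated-gradient iteration on the Lagrangian, as is DROPS. The main change is rule (3), which replaces gradient descent on the multiplier. When little of the budget $\delta$ is unused, the multiplier is large and the Lagrangian is strongly concave. The steps then shrink accordingly.

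### 4.3 Convergence of the Procedure

**Theorem 2.** *Under the assumptions of Section 2, let $k\ge1$, $c\ge3$ and $\varepsilon=3c/\sqrt k$. Then*

$$
\mathbb E\,\mathcal E(\bar f)\le\omega(\varepsilon)+\rho .
$$

*If $\alpha\in(0,1)$ and $c^2\ge9\log(2/\alpha)$, then with probability at least $1-\alpha$,*

$$
\mathcal E(\bar f)\le6\,\omega(\varepsilon)+6\rho .
$$

See Appendix A.3 for the proof. With $c=3$, the expected excess risk is at most

$$
\min\Big\{9\sqrt{\delta/k},\ \frac{81}{4\lambda_\delta k}\Big\}+\rho .
$$

The sample term contains no complexity measure and no factor depending on $m$. The procedure does not know $\lambda_\delta$.

We now specialize to the sampling model of (1). Write $\mathsf h^2=\mathbb E\|\sqrt{\hat\eta(X)}-\sqrt{\eta(X)}\|_2^2$.

**Corollary 3.** *Let $\ell$ also be proper and $L$-Lipschitz, and let $\max_i1/\pi_i\le Z$. Draw $n\ge8Z\log(2m/\alpha)$ i.i.d. examples. Run the procedure with $\hat\pi$ the empirical class frequencies, $k$ the smallest class count, and $c=3\sqrt{\log(4/\alpha)}$. With probability at least $1-\alpha$,*

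$$
\mathcal E(\bar f)\le C\,\omega\Big(\sqrt{Z\log(4/\alpha)/n}\Big)+CLZ\Big(\mathsf h^2+\frac{\log(4m/\alpha)}{n}\Big),
$$

*where $C$ is universal. If $\delta<\delta_c$, the first term is at most $CZ\log(4/\alpha)/(4\lambda_\delta n)$.*

See Appendix A.4 for the proof. The corollary always implies a bound of the form (1), because $\omega(\varepsilon)\le\varepsilon\sqrt\delta$ and $\mathsf h^2\le\mathbb E\|\hat\eta-\eta\|_1$. For a divergence that is convex but not strongly convex, use the reduction of Section 2, whose radius is $\log m\le\log Z$.

The error $\mathsf h^2$ is also at most $\mathbb E\,\mathrm{KL}(\eta\|\hat\eta)$, the excess cross-entropy of the pre-trained model. Bound (1) yields only the square root of this quantity.

For the 0-1 loss with $\hat\pi=\pi$, Theorem 2 gives the same sample term, and Lemma 1 gives $\rho\le Z\,\mathbb E\|\hat\eta-\eta\|_1$.

### 4.4 Lower Bounds

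The modulus (2) is unavoidable for every shape of robustness curve, even when the pre-trained model is exact.

**Theorem 4.** *Let $D=\mathrm{KL}(\cdot\|u)$, $\delta>0$ and $k\ge1+\delta$. Let $\ell$ be the 0-1 loss, with $\iota=0$, or the Brier loss, with $\iota=(1+\delta)/k$. Take any problem with $m_0$ classes, and let $v_0$ be its robustness curve. There is a finite family of problems with $m\le m_0\max\{2,e^\delta\}$ classes, uniform prior and a common $\eta$, with the following properties.*

1. *The curve $v$ of each member satisfies $\tilde v\le v\le\tilde v+\iota$. Here $\tilde v=(v_0+e^*)/2$, and the constant $e^*$ depends only on the loss.*
2. *Consider any learner that knows the family and receives either $k$ examples per class or $mk$ i.i.d. examples. On some member, its output $\hat f$ satisfies*
$$
\mathbb E\,\mathcal E(\hat f)\ge c_0\,\omega(k^{-1/2})-\iota ,
$$
*where $\omega$ is the modulus of that member and $c_0>0$ is universal.*

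See Appendix A.5 for the proof. The learner may be randomized and may output any scorer.

On these families our procedure can use $\hat\eta=\eta$ and $\hat\pi=u$, so $\rho=0$ and $\mathbb E\,\mathcal E(\bar f)\le81\,\omega(k^{-1/2})$. For the 0-1 loss, the minimax excess risk is therefore $\Theta(\omega(k^{-1/2}))$ with universal constants. For the Brier loss the same holds whenever $c_0\,\omega(k^{-1/2})\ge2\iota$. For large $k$ this includes the $k^{-2/3}$ and $k^{-1/2}$ regimes.

The exponent of the model error in Corollary 3 is also optimal.

**Proposition 2.** *Take the Brier loss, $m=2$ and $r=u$. For every $n$ and $\gamma\in(0,1]$, there is a family of problems with uniform prior on which the model $\hat\eta\equiv u$ has $\mathsf h^2\le\gamma^2$ and $\mathbb E\|\hat\eta-\eta\|_1=\gamma$. Every learner with $n$ i.i.d. examples has $\mathbb E\,\mathcal E(\hat f)\ge\gamma^2/8$ on some member.*

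See Appendix A.6 for the proof. On this family, the model term of (1) is of order $\gamma$ and ours is of order $\gamma^2$.

### 4.5 Group Prior Shifts

The proof of Theorem 2 uses only that $\ell_i(f)$ is the mean of a bounded convex loss under a distribution from which we have $k$ examples. The theorem therefore holds when $i$ ranges over attribute-label groups. In that case $\rho$ is the regret of whichever group-specific scorers $f_g$ are used.

## 5 Related Work

**Post-hoc Classifiers.** The objective, the rescaled scorers and the Lagrangian iteration that we modify are due to Wei et al. (2023), who build on logit adjustment (Menon et al., 2021). Wang et al. (2022) treat worst-class risk, and Narasimhan et al. (2024) treat general functions of the confusion matrix. Both combine uniform convergence with an $L_1$-type model error. Chzhen et al. (2025) give finite-sample guarantees for post-processing under linear constraints. Faster rates are known for binary metrics under margin conditions (Yan et al., 2018) and for online optimization of smooth concave metrics (Kotłowski et al., 2024). The robust risk is not smooth, and we impose no margin condition. We know of no earlier rate faster than $n^{-1/2}$ for the post-hoc problem in this generality, and of no lower bound in terms of its robustness curve.

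**Distributional Robustness.** Soma et al. (2022) and Zhang et al. (2023) study the worst-case sample complexity of group-robust learning, where the rate is $n^{-1/2}$. Duchi and Namkoong (2021) give upper and lower bounds for divergence balls around the whole data distribution.

**Curved Constraint Sets.** It is known that curvature of a feasible set can give fast rates. Huang et al. (2017) prove logarithmic regret under a growth condition on the cumulative loss vectors. Tsuchiya and Ito (2024) prove logarithmic regret against a fixed boundary optimum at which the gradient is nonzero. A guarantee of the latter kind would show that the priors $g_t$ are nearly least favorable. We need to control the scorer, whose worst prior depends on the sample. Lin and Deng (2024) accelerate deterministic optimization under strongly convex constraints, given a known lower bound on the subgradient norm at the optimum.

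**Tools.** Bhaskara et al. (2020) use the slack of a norm constraint to make linear losses strongly convex. Step sizes based on cumulative curvature come from Bartlett et al. (2007), and linear averaging weights from Lacoste-Julien et al. (2012). The auxiliary sequence in Lemma 7 adapts a device of Nemirovski et al. (2009). Lemma 1 rests on the classical regret calculus for proper losses (Savage, 1971). Our additions are rule (3), its analysis through the modulus (2), and the lower bound for every curve.

## 6 Conclusions

The sample cost of post-hoc robustness to prior shift is governed by the robustness curve, and a one-pass procedure attains it without knowing that curve. For Lipschitz proper losses, the error of the pre-trained model enters through its squared Hellinger distance.

Our guarantees concern the modified iteration, and we do not claim them for the original DROPS updates. As in (1), the output is an average of rescaled scorers. The lower bounds use balanced classes, and they leave open whether the factor $Z$ in the model term is necessary.

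## Appendix A: Proofs

Throughout, $\|\cdot\|$ denotes the $\ell_1$ norm.

### A.1 Proof of Proposition 1

By convexity of the loss, each convex combination of loss vectors dominates, coordinatewise, the loss vector of the corresponding averaged scorer. Apply the minimax theorem to $\mathbb G(s)$ and the closed convex hull of the loss vectors. Both sets are compact and convex, so $v(s)=\max_{\mathbb G(s)}H$.

Since $H$ is concave and $D$ is convex, $v$ is nondecreasing and concave, and hence continuous on $(0,\infty)$. It is continuous at $0$ because $H$ is 1-Lipschitz and $D(g)\ge\frac12\|g-r\|^2$. Thus $\Gamma$ is convex and nondecreasing, with $\Gamma(0)=0$.

1. We have $0\le\Gamma(s)\le s\Gamma(\delta)/\delta$, which gives the first claim. Convexity gives $\Gamma(s)\ge b^2\Gamma(s/b^2)$. Hence $b\varepsilon\sqrt s-\Gamma(s)\le b^2[\varepsilon\sqrt{s/b^2}-\Gamma(s/b^2)]\le b^2\omega(\varepsilon)$.
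2. Some $s>\delta$ has $v(s)>v(\delta)$, so concavity gives $\lambda_\delta>0$. Also $\Gamma(s)\ge\lambda_\delta s$, and $\varepsilon\sqrt s-\lambda_\delta s\le\varepsilon^2/(4\lambda_\delta)$.
3. Take $s=\delta-\delta_c$, for which $\Gamma(s)=0$.
4. By monotonicity, $\Gamma(s)\asymp s^\beta$ holds on all of $[0,\delta]$. For a constant $C'>0$, the function $\varepsilon\sqrt s-C's^\beta$ is maximized at $s\asymp\varepsilon^{2/(2\beta-1)}$, with value of order $\varepsilon^{2\beta/(2\beta-1)}$. ∎

### A.2 Proof of Lemma 1

Fix $g$. At a point $x$, put $p_i=g_i\eta_i(x)/\pi_i$, $q_i=g_i\hat\eta_i(x)/\hat\pi_i$ and $d_i=\ell(i,a(q))-\ell(i,a(p))$. Since $\langle g,\ell(f)\rangle=\mathbb E\sum_ip_i\ell(i,f(X))$, we have

$$
\langle g,\ell(f_g)\rangle-H(g)=\mathbb E\langle p,d\rangle .
$$

Optimality of $a(q)$ gives $\langle q,d\rangle\le0$. So $\langle p,d\rangle\le\langle p-q,d\rangle\le\|p-q\|$, which proves the first claim.

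For the second claim it suffices to show $\langle p,d\rangle\le4L\|\sqrt p-\sqrt q\|_2^2$. This is trivial if $p=0$. Otherwise let $\bar p,\bar q$ be the normalized vectors, with $\bar q=u$ if $q=0$. Then $\langle\bar q,d\rangle\le0$, so

$$
\langle p,d\rangle\le\|p\|\,\langle\bar p-\bar q,d\rangle\le L\,\|p\|\,\|\bar p-\bar q\|^2 .
$$

If $q=0$, this is at most $4L\|p\|$, as required. If $q\ne0$, let $\vartheta$ be the angle between $\sqrt p$ and $\sqrt q$. By Cauchy–Schwarz,

$$
\|\bar p-\bar q\|^2\le\|\sqrt{\bar p}-\sqrt{\bar q}\|_2^2\,\|\sqrt{\bar p}+\sqrt{\bar q}\|_2^2=4\sin^2\vartheta .
$$

Finally, $\|p\|\sin^2\vartheta$ is the squared Euclidean distance from $\sqrt p$ to the line spanned by $\sqrt q$. It is therefore at most $\|\sqrt p-\sqrt q\|_2^2$. ∎

### A.3 Proof of Theorem 2

We use four lemmas. The first shows that the procedure is well defined.

**Lemma 5.** *Equation (3) has a unique positive root. Its left side is below $c^2$ before the root and above $c^2$ after it.*

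*Proof.* Strong convexity makes $g(\theta)$ continuous. The conjugate $D^*(\theta)=\max_g\{\langle\theta,g\rangle-D(g)\}$ is finite and convex, hence continuous. So $D(g(\theta))=\langle\theta,g(\theta)\rangle-D^*(\theta)$ is continuous, and it vanishes at $\theta=0$.

Let $g$ and $g'$ maximize $\langle S,\cdot\rangle-bD$ and $\langle S,\cdot\rangle-b'D$, where $0<b<b'$. Adding the two optimality inequalities gives $D(g')\le D(g)$. Hence the left side of (3) is continuous in $\lambda_t$ and strictly increasing once it is positive. It is at most $t\lambda_t^2\delta$, and it tends to infinity with $\lambda_t$. ∎

Put $Q=\sum_{t\le k}1/\lambda_t$. The second lemma is the usual bound for following the regularized leader, combined with a Hardy-type inequality.

**Lemma 6.** *Let $\mu>0$. Let each $R_t$ be lower semicontinuous and $\mu t\lambda_t$-strongly convex, with the same domain as $D$. Let the entries of each $y_t\in\mathbb R^m$ lie in an interval of length $2b$. Let $q_t$ maximize*

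$$
F_t(g)=\sum_{s<t}s\langle g,y_s\rangle-\sum_{s\le t}R_s(g).
$$

*Then for every $g$ in the domain,*

$$
\sum_t\big[t\langle g,y_t\rangle-R_t(g)\big]\le\sum_t\big[t\langle q_t,y_t\rangle-R_t(q_t)\big]+\frac{2b^2}{\mu}Q .
$$

*Proof.* Let $\Lambda_t=\sum_{s\le t}s\lambda_s$, $M_t=\max_g\{F_t(g)+t\langle g,y_t\rangle\}$ and $M_0=0$. We have $F_t(g)\le F_t(q_t)-\frac{\mu\Lambda_t}{2}\|g-q_t\|^2$. Since the entries of $g-q_t$ sum to zero, $\langle g-q_t,y_t\rangle\le b\|g-q_t\|$. Also $F_t(q_t)\le M_{t-1}-R_t(q_t)$. Therefore

$$
M_t\le M_{t-1}+t\langle q_t,y_t\rangle-R_t(q_t)+\frac{t^2b^2}{2\mu\Lambda_t}.
$$

The left side of the claim is at most $M_k$, so it remains to show $\sum_tt^2/\Lambda_t\le4Q$. Cauchy–Schwarz gives $(t(t+1)/2)^2\le\Lambda_t\sum_{s\le t}s/\lambda_s$. Thus

$$
\sum_t\frac{t^2}{\Lambda_t}\le4\sum_s\frac{s}{\lambda_s}\sum_{t\ge s}\frac1{(t+1)^2}\le4Q .\qquad∎
$$

Let $g^*$ maximize $H$ on $\mathbb G(\delta)$, and write

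$$
\ell^t=\ell(f_{g_t}),\quad \xi_t=z_t-\ell^t,\quad \phi_t=\delta-D(g_t),\quad \bar\ell=\sum_tw_t\ell^t,\quad \bar\phi=\sum_tw_t\phi_t .
$$

By (3), $\phi_t>0$, so $g_t\in\mathbb G(\delta)$. Call a sequence *predictable* if its $t$-th term is determined by the examples of rounds before $t$. The sequences $\lambda_t,\theta_t,g_t$ are predictable, and $\xi_t$ has mean zero given the earlier rounds. By convexity of the loss, $\mathrm{DRL}(\bar f;\delta)\le\max_{g\in\mathbb G(\delta)}\langle g,\bar\ell\rangle$. Define

$$
U=\sum_tw_t\langle g_t,\ell^t\rangle+\varepsilon\sqrt{\bar\phi}+\sum_tw_t\langle g_t-g^*,\xi_t\rangle .
$$

**Lemma 7.** *We have $U\ge v(\delta)$. Moreover, for each fixed $\kappa\ge0$ there is a predictable sequence $q_t\in\Delta_m$ such that, for all $g\in\mathbb G(\delta)$,*

$$
\langle g,\bar\ell\rangle\le U+\sum_tw_t\big[\langle g^*-q_t,\xi_t\rangle-\kappa\|g^*-q_t\|^2\big]+\kappa\|g-g^*\|^2-\frac18\sum_tw_t\lambda_t\|g-g_t\|^2. \tag{4}
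$$

*Proof.* Let $B_t(g)=D(g)-D(g_t)-\langle\theta_t,g-g_t\rangle$. Since $g_t=g(\theta_t)$, we have $B_t(g)\ge\frac12\|g-g_t\|^2$.

Apply Lemma 6 with $y_t=z_t$, $b=\mu=\frac12$ and

$$
R_t(g)=\tfrac12t\lambda_t\big(D(g)+D(g_t)+\langle\theta_t,g-g_t\rangle\big)=t\lambda_t\big(D(g)-\tfrac12B_t(g)\big).
$$

The updates give $S_{t-1}-\frac12t\lambda_t\theta_t=A_t\theta_t$, and by induction $S_t=\sum_{s\le t}s(z_s-\frac12\lambda_s\theta_s)$. So, up to a constant, $F_t(g)=A_t(\langle\theta_t,g\rangle-D(g))$. Its maximizer is $g_t$. For $g\in\mathbb G(\delta)$, rule (3) gives $t\lambda_t(D(g)-D(g_t))\le t\lambda_t\phi_t=c^2/\lambda_t$. Hence

$$
\sum_tt\big[\langle g-g_t,z_t\rangle+\tfrac12\lambda_tB_t(g)\big]\le(c^2+1)Q. \tag{5}
$$

Apply Lemma 6 again, now with $y_t=-\xi_t$, $b=1$, $\mu=\frac14$ and $R_t(g)=\frac14t\lambda_tB_t(g)+\kappa t\|g-g^*\|^2$. The maximizers $q_t$ are predictable. Using $B_t(q_t)\ge0$,

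$$
\sum_tt\big[\langle q_t-g,\xi_t\rangle-\tfrac14\lambda_tB_t(g)-\kappa\|g-g^*\|^2+\kappa\|q_t-g^*\|^2\big]\le8Q. \tag{6}
$$

Let $W=k(k+1)/2$. By (3), Cauchy–Schwarz, the identity $\sum_tw_t/t=2/(k+1)$ and $c\ge3$,

$$
\frac{(c^2+9)Q}{W}=\Big(c+\frac9c\Big)\sum_tw_t\sqrt{\phi_t/t}\le2c\sqrt{\frac{2\bar\phi}{k+1}}\le\varepsilon\sqrt{\bar\phi}. \tag{7}
$$

Note that $\langle g-g_t,z_t\rangle+\langle q_t-g,\xi_t\rangle=\langle g-g_t,\ell^t\rangle-\langle g_t-q_t,\xi_t\rangle$. Adding (5) and (6), dividing by $W$, and using (7) and the lower bound on $B_t$ gives (4).

Finally, (5) at $g=g^*$ and (7) give $\langle g^*,\bar\ell\rangle\le U$. Since $\langle g^*,\bar\ell\rangle\ge H(g^*)=v(\delta)$, we get $U\ge v(\delta)$. ∎

The last lemma derives a growth condition on $H$ from the modulus.

**Lemma 8.** *If $0<\lambda\le\varepsilon^2/(4\omega(\varepsilon))$, then for every $g\in\mathbb G(\delta)$,*

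$$
H(g)\le v(\delta)+2\omega(\varepsilon)-\lambda\big(\delta-D(g)\big)-\tfrac\lambda4\|g-g^*\|^2 .
$$

*Proof.* Write $\omega=\omega(\varepsilon)$ and $s_0=4\omega^2/\varepsilon^2$, so that $\lambda s_0\le\omega$. We claim that $\lambda s-\Gamma(s)\le\omega$ on $[0,\delta]$. This is clear for $s\le s_0$. If $s>s_0$, then (2) gives $\Gamma(s_0)\ge\varepsilon\sqrt{s_0}-\omega=\omega\ge\lambda s_0$, and convexity gives $\Gamma(s)\ge\lambda s$.

Let $g'=(g+g^*)/2$. By the claim, $H(g')\le v(D(g'))\le v(\delta)+\omega-\lambda(\delta-D(g'))$. We also have

$$
H(g')\ge\tfrac12H(g)+\tfrac12v(\delta),\qquad \delta-D(g')\ge\tfrac12\big(\delta-D(g)\big)+\tfrac18\|g-g^*\|^2 .
$$

Combining the three inequalities proves the lemma. ∎

**Proof of the bound in expectation.** Take $\kappa=0$ in (4), drop the last term, and maximize over $g$. The noise terms have mean zero, so

$$
\mathbb E\,\mathrm{DRL}(\bar f;\delta)\le\mathbb E\Big[\sum_tw_t\langle g_t,\ell^t\rangle+\varepsilon\sqrt{\bar\phi}\Big].
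$$

We have $\langle g_t,\ell^t\rangle\le H(g_t)+\rho\le v(\delta-\phi_t)+\rho$. By concavity of $v$ and (2), the bracket is at most $v(\delta-\bar\phi)+\varepsilon\sqrt{\bar\phi}+\rho\le v(\delta)+\omega(\varepsilon)+\rho$.

**Proof of the bound in probability.** Set

$$
E=\omega(\varepsilon)+\rho,\qquad\lambda=\frac{\varepsilon^2}{4E},\qquad\kappa=\frac\lambda{80},\qquad V=\sum_tw_t\|g_t-g^*\|^2 .
$$

The first three quantities are deterministic.

Let $d_t$ be a predictable sequence of vectors. Given the past, $\langle d_t,\xi_t\rangle$ is centered and lies in an interval of length $\|d_t\|$. By Hoeffding's lemma, for $\gamma>0$,

$$
\mathbb E\exp\Big(\gamma\sum_tw_t\langle d_t,\xi_t\rangle-\frac{\gamma^2}8\sum_tw_t^2\|d_t\|^2\Big)\le1 .
$$

Take $\gamma=4k\kappa$ and use $w_t\le2/k$. By Markov's inequality, with probability at least $1-\alpha/2$,

$$
\sum_tw_t\big[\langle d_t,\xi_t\rangle-\kappa\|d_t\|^2\big]\le\frac{\log(2/\alpha)}{4k\kappa}\le E. \tag{8}
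$$

The last step uses $\log(2/\alpha)/k\le\varepsilon^2/81=4\lambda E/81$. We work on the event, of probability at least $1-\alpha$, where (8) holds for both $d_t=g_t-g^*$ and $d_t=g^*-q_t$.

The three terms of $U$ are bounded, in order, by Lemma 8, the AM–GM inequality and (8):

$$
U\le\Big[v(\delta)+2E-\lambda\bar\phi-\frac\lambda4V\Big]+\Big[\frac\lambda2\bar\phi+2E\Big]+\big[\kappa V+E\big]\le v(\delta)+5E-\frac\lambda2\bar\phi-\frac\lambda8V. \tag{9}
$$

Since $U\ge v(\delta)$, it follows that $\bar\phi\le10E/\lambda=2.5\,\varepsilon^2/\lambda^2$. By (3),

$$
\sum_t\frac{w_t}{\lambda_t}\le\frac{\sqrt{k\bar\phi}}{c}=\frac{3\sqrt{\bar\phi}}{\varepsilon}\le\frac5\lambda .
$$

The triangle inequality and Cauchy–Schwarz now give, for every $g$,

$$
\kappa\|g-g^*\|^2\le2\kappa\Big(\sum_tw_t\|g-g_t\|\Big)^2+2\kappa V\le\frac18\sum_tw_t\lambda_t\|g-g_t\|^2+\frac\lambda{40}V .
$$

Substituting this, (8) and (9) into (4) yields $\langle g,\bar\ell\rangle\le v(\delta)+6E$ for all $g\in\mathbb G(\delta)$. ∎

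### A.4 Proof of Corollary 3

Let $x=\log(4m/\alpha)$. Chernoff's bound gives $\mathbb P(\mathrm{kl}(\hat\pi_i\|\pi_i)>x/n)\le2e^{-x}$, where $\mathrm{kl}$ is the Bernoulli KL divergence. Since KL dominates squared Hellinger distance, with probability at least $1-\alpha/2$,

$$
(\sqrt{\hat\pi_i}-\sqrt{\pi_i})^2\le x/n\le1/(4Z)\le\pi_i/4\qquad\text{for all }i.
$$

On this event, $\hat\pi_i\ge\pi_i/4\ge1/(4Z)$ and $k\ge n/(4Z)$. Moreover, since $\mathbb E\,\eta_i(X)=\pi_i$,

$$
\mathbb E\Big(\sqrt{\eta_i/\pi_i}-\sqrt{\hat\eta_i/\hat\pi_i}\Big)^2\le\frac2{\hat\pi_i}\Big[\mathbb E\big(\sqrt{\eta_i}-\sqrt{\hat\eta_i}\big)^2+\big(\sqrt{\hat\pi_i}-\sqrt{\pi_i}\big)^2\Big].
$$

Lemma 1 then gives $\rho\le32LZ(\mathsf h^2+x/n)$.

Condition on the labels. Then $\hat\pi$ and $k$ are fixed, and the instances are independent draws from their classes. Theorem 2 applies at level $\alpha/2$, with $\varepsilon\le18\sqrt{Z\log(4/\alpha)/n}$. Parts 1 and 2 of Proposition 1 complete the proof. ∎

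### A.5 Proof of Theorem 4

We split each class into pairs of classes and hide a small asymmetry in each pair. The asymmetry changes the marginal of $X$ and leaves $\eta$ unchanged. Put $\chi=0$ for the 0-1 loss and $\chi=1$ for the Brier loss.

**A two-class component.** Let $z\in\{0,\pm\frac13,\pm1\}$, and define

$$
b(0)=0,\qquad b(\pm\tfrac13)=\mp3,\qquad b(\pm1)=\pm1 .
$$

Then $\sum_zb(z)=\sum_zzb(z)=0$. For $|\vartheta|\le10^{-3}$, put $\mu_\vartheta(z)=\frac15+\vartheta b(z)$. Give class $\sigma\in\{\pm1\}$ the distribution $(1+\sigma z)\mu_\vartheta(z)$.

Under equal priors, the posterior of $\sigma$ at $z$ is $(1+\sigma z)/2$, whatever $\vartheta$ is. The conditional Bayes risk is even in $z$ and $b$ is odd. So the Bayes risk $e^*$ does not depend on $\vartheta$ either. Let $e_\sigma^\vartheta(f)$ denote the loss of $f$ on class $\sigma$. We allow $f$ to put mass on labels outside the pair.

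**Lemma 9.** *Let $K=2$ for the 0-1 loss and $K=4/9$ for the Brier loss.*

1. *For each $f$ there are numbers $\tilde e_\pm(f)$, independent of $\vartheta$ and with average $e^*$, such that $e_\sigma^\vartheta(f)\ge\tilde e_\sigma(f)+K\sigma\vartheta-400\chi\vartheta^2$.*
2. *For each $\vartheta$, some $f$ has $e_\sigma^\vartheta(f)\le e^*+\chi\vartheta^2$ for both $\sigma$.*

*Proof.* We have

$$
e_\sigma^\vartheta(f)=e_\sigma^0(f)+\vartheta K_\sigma(f),\qquad K_\sigma(f)=\sum_zb(z)(1+\sigma z)\,\ell(\sigma,f(z)).
$$

Let $f^*$ be the Bayes scorer with $f^*(0)=(\frac12,\frac12)$. Direct evaluation gives $K_\sigma(f^*)=K\sigma$ and $e_\sigma^0(f^*)=e^*$. Put $d=\frac12(e_+^0(f)+e_-^0(f))-e^*\ge0$ and $\tilde e_\sigma(f)=e_\sigma^0(f)-d$.

For the 0-1 loss and $z\ne0$, let $\nu(z)=1-f_{\operatorname{sign}z}(z)$. The conditional excess risk at $z$ is at least $|z|\nu(z)$, so $d\ge\frac15\sum_{z\neq0}|z|\nu(z)$. Also $|\ell(\sigma,f(z))-\ell(\sigma,f^*(z))|\le\nu(z)$ and $|b(z)|(1+|z|)\le12|z|$. Hence $|K_\sigma(f)-K\sigma|\le60d$.

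For the Brier loss, $d=\frac1{10}\sum_z\|f(z)-f^*(z)\|_2^2$. The loss is $\sqrt2$-Lipschitz in $\|\cdot\|_2$, and $|b(z)|(1+|z|)\le4$. By Cauchy–Schwarz, $|K_\sigma(f)-K\sigma|\le40\sqrt d$.

In both cases $|\vartheta|\,|K_\sigma(f)-K\sigma|\le d+400\chi\vartheta^2$, which proves part 1.

For part 2, change $f^*(0)$ so that label $\sigma$ has mass $\frac12+\sigma\zeta$, where $\zeta=5K\vartheta$. The loss on class $\sigma$ becomes $e^*+K\sigma\vartheta-\sigma\zeta/5+\chi\zeta^2/5\le e^*+\chi\vartheta^2$. ∎

**Parameters.** Let $\tilde\omega$ be the modulus (2) of $\tilde v$. Part 1 of Proposition 1 applies to it, since $\tilde v$ is concave and nondecreasing. Put $c_1=10^{-6}$, and let $s\in(0,\delta]$ attain the maximum in $\tilde\omega(c_1/\sqrt k)$.

If $s\le\log4$, set $N=2$ and $\tau=\sqrt{s/2}$. Otherwise set $\tau=1$ and let $N$ be the largest even integer not exceeding $e^s$, so that $N\ge e^s-2\ge e^{s/2}$. In both cases,

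$$
\tau\le1,\qquad N\le\max\{2,e^\delta\},\qquad\log\big(1+(N-1)\tau^2\big)\le s,\qquad\tau^2\log N\ge s/3. \tag{10}
$$

Put $M=N/2$ and $\gamma=10^{-3}\sqrt{\log N/k}$. Then $\gamma^2\le10^{-6}(1+\delta)/k\le10^{-6}$.

**The family.** The classes are the triples $(i,j,\sigma)\in[m_0]\times[M]\times\{\pm1\}$, with uniform prior. Members are indexed by signs $\varsigma_{ij}\in\{\pm1\}$. An instance of class $(i,j,\sigma)$ is of one of two disjoint types, each with probability $\frac12$:

- Type I is $(x,j,\sigma)$, with $x$ drawn from class $i$ of the given problem.
- Type II is $(i,j,z)$, with $z$ drawn from class $\sigma$ of the two-class component with $\vartheta=\gamma\varsigma_{ij}$.

The function $\eta$ does not depend on the signs.

Let $H_0$ be the Bayes risk function of the given problem, and let $L_{ij\sigma}(f)$ be the loss of class $(i,j,\sigma)$ conditional on type I. For both losses, adding labels of probability zero leaves the conditional Bayes risk unchanged. Hence, for every $g^0\in\Delta_{m_0}$ and every $(j,\sigma)$,

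$$
\sum_ig_i^0L_{ij\sigma}(f)\ge H_0(g^0). \tag{11}
$$

**The curve.** The prior with entries $g_i^0/N$ has the same KL divergence from uniform as $g^0$. By (11), its Bayes risk is at least $(H_0(g^0)+e^*)/2$. So $v\ge\tilde v$.

Conversely, take any scorer $f_0$ for the given problem and use it on each copy $(j,\sigma)$ of type I. Use Lemma 9(2) on type II. Class $(i,j,\sigma)$ then has loss at most $(\ell_i(f_0)+e^*+\chi\gamma^2)/2$. Passing from a prior to its marginal on $i$ does not increase KL divergence. Thus

$$
\tilde v\le v\le\tilde v+\chi\gamma^2/2, \tag{12}
$$

which proves part 1.

**The signs remain uncertain.** Draw the signs independently and uniformly. Each observation's likelihood involves at most one sign, so the signs are also independent given the sample.

Let $\mathcal L_{ij}$ be the log-likelihood ratio of the sample for the true sign $\varsigma_{ij}$ against its opposite. We have $|\mu_\vartheta/\mu_{-\vartheta}-1|\le60|\vartheta|$, and the pair $(i,j)$ contributes $2k$ observations in expectation. Bounding KL by $\chi^2$, the KL divergence between the two laws of the sample satisfies

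$$
\mathcal K\le2k(60\gamma)^2=0.0072\log N .
$$

The negative part of a log-likelihood ratio has mean at most the total variation distance, because $\log y\le y-1$. Pinsker's inequality and $N\ge2$ then give $\mathbb E|\mathcal L_{ij}|\le\mathcal K+\sqrt{2\mathcal K}\le\frac12\log N$.

Let $J_i=\{j:|\mathcal L_{ij}|\le\log N\}$. This set is determined by the sample, since $|\mathcal L_{ij}|$ does not depend on which sign is true. By Markov's inequality, $\mathbb E|J_i|\ge M/2$.

For $j\in J_i$, each value of $\varsigma_{ij}$ has posterior probability at least $1/(N+1)\ge1/(2N)$. We can therefore realize the posterior as follows. Given the sample, flag each pair $(i,j)$ with $j\in J_i$ independently with probability $1/N$. Flagged pairs receive independent uniform signs. The other signs are drawn from the remaining part of their posteriors.

**An unfavorable prior.** Let $g^0$ attain $v_0(\delta-s)$ in Proposition 1. For each $i$, define a distribution $p^i$ on the $N$ values of $(j,\sigma)$, starting from the uniform one. If no pair $(i,j)$ is flagged, leave it uniform. Otherwise choose a flagged $j^*$ uniformly. Remove a fraction $\tau$ of the mass of every $(j,\sigma)$ with $j\in J_i$, and put the removed mass $\tau|J_i|/M$ on $(j^*,\varsigma_{ij^*})$.

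Set $g_{ij\sigma}=g_i^0\,p^i_{j\sigma}$. This random prior has three properties.

(a) It is feasible. The $\chi^2$ divergence of $p^i$ from uniform is at most $(N-1)\tau^2$. By $\mathrm{KL}\le\log(1+\chi^2)$, the chain rule and (10), we have $D(g)\le(\delta-s)+s=\delta$.

(b) Given the sample, its mean is $g_i^0/N$. Indeed, given the sample and the existence of a flag, $(j^*,\varsigma_{ij^*})$ is uniform on $J_i\times\{\pm1\}$.

(c) It is correlated with the signs. The sum $\sum_{j,\sigma}p^i_{j\sigma}\sigma\varsigma_{ij}$ equals $\tau|J_i|/M$ if a flag exists and $0$ otherwise. Given the sample, a flag exists with probability $1-(1-1/N)^{|J_i|}\ge|J_i|/(4M)$. Hence

$$
\mathbb E\sum_{j,\sigma}p^i_{j\sigma}\,\sigma\varsigma_{ij}\ge\frac\tau4\,\mathbb E\Big(\frac{|J_i|}M\Big)^2\ge\frac\tau{16}.
$$

**Conclusion.** Condition on the learner's internal randomness. By Lemma 9(1),

$$
\ell_{ij\sigma}(\hat f)\ge\tfrac12\big[L_{ij\sigma}(\hat f)+\tilde e_{ij\sigma}(\hat f)\big]+\tfrac K2\gamma\,\sigma\varsigma_{ij}-200\chi\gamma^2 .
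$$

The bracket depends on the signs only through the sample. Average against $g$ and use (a)–(c) and (11). Since $K/2\ge1/5$,

$$
\mathbb E\,\mathrm{DRL}(\hat f;\delta)\ge\tilde v(\delta-s)+\frac{\gamma\tau}{80}-200\chi\gamma^2 .
$$

By (10), $\gamma\tau/80\ge c_1\sqrt{s/k}$. Subtract $v(\delta)$, and use (12) and the choice of $s$:

$$
\mathbb E\,\mathcal E(\hat f)\ge\tilde\omega(c_1/\sqrt k)-201\chi\gamma^2\ge c_1^2\,\tilde\omega(k^{-1/2})-201\chi\gamma^2 .
$$

This holds on average over the signs and the learner's randomness, so it holds for some member. By (12), that member's modulus satisfies $\omega\le\tilde\omega+\chi\gamma^2$. Since $202\chi\gamma^2\le\iota$, part 2 follows with $c_0=c_1^2$. ∎

### A.6 Proof of Proposition 2

Let $X=(j,\sigma)$ be uniform on $[2n]\times\{\pm1\}$. For signs $\varsigma_j$, set $\eta_1(j,\sigma)=(1+\sigma\varsigma_j\gamma)/2$. The class prior is uniform, $\|\eta-u\|=\gamma$, and $\mathsf h^2\le\chi^2(\eta\|u)=\gamma^2$.

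Flipping $\sigma$ and swapping the labels preserves the distribution. So the scorer $\eta$ has loss $(1-\gamma^2)/4$ on both classes, and $v(\delta)\le(1-\gamma^2)/4$.

Draw the signs independently and uniformly. At least half of the indices $j$ do not appear in the sample, and their signs remain uniform given the sample. At those indices the learner's expected conditional risk is at least $1/4$. At the others it is at least $(1-\gamma^2)/4$. Since $u\in\mathbb G(\delta)$, the robust risk is at least the ordinary risk. The expected excess risk is therefore at least $\gamma^2/8$ on average over the signs, and hence on some member. ∎
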